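\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\epsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\hR}{\widehat R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\bf When near optimal controls must pause: partially observed linear quadratic problems with control-dependent noise and accurate sensors}
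\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a partially observed stochastic linear quadratic problem as the size $\e$ of the observation noise tends to zero. The coefficients are constant, the initial state is known, and the diffusion term of the state is a linear function of the control. Suppose that the state noise ranges over $k$ directions, that there are $r$ sensors, and that the drift and observation matrices are generic. If $k\le r$, the value exceeds the full-information value by an explicit multiple of $\e$, up to $o(\e)$, and the certainty equivalent control attains this expansion. If $k>r$ and a nondegeneracy condition holds at the initial time, the excess has exact order $\e^{2/(4\nu-1)}$, where $\nu=\lceil k/r\rceil$, while the loss of the certainty equivalent control does not even tend to zero. The optimal order is attained by switching the control off for short periods in order to observe. If, moreover, every nonzero control excites all $k$ directions, as always happens for a scalar control, such pauses are necessary. We then find the leading coefficient, explicitly for one sensor, and feedback controls that attain it. The lower bounds hold for all weak admissible controls.

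\section{Introduction}

Stochastic linear quadratic (SLQ) control owes much of its usefulness to two facts. When the state is observed, a Riccati equation gives the optimal feedback, even if the control enters the diffusion term (Yong and Zhou \cite[Chapter 6]{YZ}). When the state is observed through noise and the diffusion term is constant, the same feedback remains optimal with the state replaced by its conditional mean (Wonham \cite{Wo}; see Sun and Xiong \cite{SX} for a recent treatment). The latter rule is called certainty equivalence.

When both features are present, the control determines how much noise enters the system, and hence how well the state can be estimated. This is the dual effect of Bar-Shalom and Tse \cite{BT}. Such problems arise whenever the error of an actuator grows with its effort, notably in models of human movement (Harris and Wolpert \cite{HW}). One would like to know how much the lack of information costs, what good controls look like, and whether certainty equivalence is at least approximately right when the sensors are accurate.

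Three lines of work bear on these questions. The first seeks necessary conditions. Sun, Wen, Xiong and Xu \cite{SWXX}, whose paper is our starting point, restrict the energy of the control and describe near optimal controls through a maximum principle. The description is an implicit forward-backward system, and it does not evaluate the cost. The second line designs controllers by linearization, approximation, or restriction to a linear class; see Moore, Zhou and Lim \cite{MZL}, Todorov \cite{To}, and Berret and Jean \cite{BJ}. The last paper also considers the limit of precise observation, for an injective observation map. The third line is filtering with small observation noise, as in Picard \cite{Pi}. For additive state noise, Kwakernaak and Sivan \cite{KS} showed that perfect estimation in this limit requires at least as many sensors as independent noise inputs. To our knowledge, none of these approaches gives the sharp cost of partial observation over all admissible controls when the control drives the noise. For a different model, in which the control enters the observation matrix in discrete time, the failure of certainty equivalence is studied in \cite{Sa,MZ}.

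In this paper we solve the problem asymptotically, for constant coefficients and a known initial state. Let $V^\e$ be the value when the observation noise has size $\e$, and let $V^0$ be the full-information value. The answer depends on an integer $\nu$, and we work under the rank condition (A2) below. For almost all drift and observation matrices this condition holds and $\nu=\lceil k/r\rceil$, where $k$ is the number of noise directions and $r$ the number of sensors.
\begin{enumerate}
\item[(i)] If $\nu=1$, then $V^\e=V^0+\Lambda_1\e+o(\e)$ with an explicit $\Lambda_1$, and the certainty equivalent control has the same expansion (Theorem \ref{thm:one}). The model of \cite{SWXX}, with generic constant coefficients, belongs to this case.
\item[(ii)] If $\nu\ge2$ and the nondegeneracy condition (A3) holds, then
$$V^\e-V^0\asymp\e^{2/(4\nu-1)},$$
but the cost of the certainty equivalent control stays bounded away from $V^0$ (Theorems \ref{thm:main} and \ref{thm:pause}). Thus the full-information cost is recovered with fewer sensors than noise directions, at the rates $\e^{2/7},\e^{2/11},\dots$.
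\item[(iii)] If, in addition, every nonzero control excites all noise directions, we identify the leading coefficient and construct feedback controls that attain it. The coefficient is explicit for one sensor. Every family attaining it incurs the fraction $(2\nu-1)/(4\nu-1)$ of its loss while the control is almost switched off.
\end{enumerate}

The exponent has a simple explanation. While the control is off the state has no noise, so the observation can be differentiated. A pause of length $h$ yields the last of the $\nu$ derivatives that are needed, with variance of order $\e^2h^{1-2\nu}$. Pausing once every $\tau$ time units therefore loses about $h/\tau+\tau+\e^2h^{1-2\nu}$. This is smallest for $h\approx\tau^2$ and $\tau\approx\e^{2/(4\nu-1)}$. The main work is to show that no admissible control does better, however irregular the set on which it is small.

Alternating between action and waiting is known in other settings: delay systems \cite{In} and intermittent motor control \cite{GL}. Periodic feedback has also been used to overcome limitations of output feedback over noisy channels \cite{BMF}. Here the pauses are forced by the quadratic cost alone. Our limit problem is a measurement scheduling problem of the kind studied in \cite{MPD,DS}. The reduction to a local long-run average problem follows a pattern used for small transaction costs, for example in \cite{CRT}.

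Section \ref{sec2} states the problem and the assumptions. Section \ref{sec3} computes the filter for every admissible control. Section \ref{sec4} proves the lower bounds, constructs the controls, and ends with the main theorems. Section \ref{sec5} lists what remains open.

\section{Problem formulation}\label{sec2}

We write $\Id$ for an identity matrix, $\Pi_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $|v|_R^2=\ip{Rv}{v}$. Symmetric operators on a subspace are extended by zero on its orthogonal complement. The Lebesgue measure of $E$ is $|E|$. The letter $c$ denotes positive constants that do not depend on $\e$ and may change from line to line.

Let $W=(W_1,\dots,W_m)$ and $\widetilde W$ be independent standard Brownian motions, the second with values in $\R^r$. For $\e\in(0,1]$ and $x\in\R^n$, the state and the observation on $[0,T]$ are
\begin{equation}\label{sys}
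\left\{\begin{aligned}
dX&=(AX+Bu)\,dt+\sum_{j=1}^mC_ju\,dW_j,& X(0)&=x,\\
dY&=HX\,dt+\e\,d\widetilde W,& Y(0)&=0.
\end{aligned}\right.
\end{equation}
The control takes values in $\R^d$, and its cost is
$$J^\e(u)=\E\Big\{\int_0^T\big(|X|_G^2+|u|_R^2\big)dt+|X(T)|_{G_1}^2\Big\}.$$
Put
$$\cC=\sum_j\operatorname{range}C_j,\qquad \cK_j=\bigcap_{0\le i<j}\ker HA^i,\qquad \nu=\min\{j\ge1:\cC\cap\cK_j=\{0\}\},$$
with $\cK_0=\R^n$. The following two assumptions are in force throughout.

\medskip
\noindent{\bf(A1)} {\em All matrices are constant, $G\ge0$, $G_1\ge0$, $R>0$, and $k=\dim\cC\ge1$.}

\smallskip
\noindent{\bf(A2)} {\em $\nu<\infty$ and $\cC+\cK_{\nu-1}=\R^n$.}

\begin{remark}\label{rem:gen}
For fixed $C_1,\dots,C_m$ and almost every $(A,H)$, (A2) holds and $\nu=\lceil k/r\rceil$. Indeed, both statements follow if $z\mapsto(Hz,\dots,HA^{j-1}z)$ has rank $\min(k,jr)$ on $\cC$ for each $j\le k$. This fails only on a proper algebraic set. To see that the set is proper, take coordinates in which $\cC$ is spanned by the first $k$ basis vectors, and let $(Hz)_i=z_i$ and $(Az)_i=z_{i+r}$, with $z_i=0$ for $i>n$. Assumption (A2) also holds whenever $\cC=\R^n$ and $(A,H)$ is observable.
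\end{remark}

\begin{definition}
A weak admissible control consists of a filtered probability space, a Brownian motion $(W,\widetilde W)$ for its filtration, and a progressive process $u$ such that $\E\int_0^T|u|^2dt<\infty$ and $u(t)=\phi(t,Y)$ a.e. Here $(X,Y)$ solves \eqref{sys} and $\phi$ is a progressive functional on $C([0,T];\R^r)$. The infimum of $J^\e$ over these controls is $V^\e$.
\end{definition}

We recall the full-information solution \cite[Chapter 6]{YZ}. The Riccati equation
$$\dot P+PA+A^\top P+G-PB\hR^{-1}B^\top P=0,\quad P(T)=G_1,\qquad \hR=R+\sum_jC_j^\top PC_j,$$
has a unique solution $P\ge0$. Put $K=-\hR^{-1}B^\top P$, $Q=K^\top\hR K$ and $V^0=\ip{P(0)x}{x}$. It\^o's formula gives
\begin{equation}\label{square}
J^\e(u)-V^0=\E\int_0^T|u-KX|_{\hR}^2\,dt.
\end{equation}
Let $X^*$ be the state under the feedback $u^*=KX^*$, driven by the same $W$. By \eqref{square} and Gronwall's inequality,
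\begin{equation}\label{stab}
\E\sup_t|X-X^*|^2+\E\int_0^T|u-u^*|^2dt\le c\,(J^\e(u)-V^0).
\end{equation}

\medskip
\noindent{\bf Problem (SLQ).} Find the leading term of $V^\e-V^0$ as $\e\to0$, and admissible controls $u^\e$ for which $J^\e(u^\e)-V^\e$ is of smaller order. We call such controls near optimal.

\medskip
The noise produced by a control value $v$ is described by
$$\Gamma(v)=\sum_jC_jvv^\top C_j^\top,\qquad \kappa(v)=\min\{\ip{\Gamma(v)p}{p}:p\in\cC,\ |p|=1\}.$$
Thus $\kappa(v)\Pi_\cC\le\Gamma(v)\le c|v|^2\Pi_\cC$. The noise directions that are hardest to observe form the nonzero subspace $\cT=\cC\cap\cK_{\nu-1}$. The map $D=HA^{\nu-1}|_\cT$ is injective, so the operator
$$M=\alpha_\nu D^\top D,\qquad \alpha_\nu=\frac1{2\nu-1}\Big(\frac{(\nu-1)!}{(2\nu-2)!}\Big)^2,$$
is positive definite on $\cT$. The next two assumptions are used only where stated.

\medskip
\noindent{\bf(A3)} {\em $\kappa(K(0)x)>0$ and $K(0)\cT\ne\{0\}$.}

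\smallskip
\noindent{\bf(A4)} {\em $\kappa(v)>0$ for every $v\ne0$.}

\medskip
Assumption (A3) says that, initially, the full-information control excites all noise directions and depends on the hidden ones. Assumption (A4) is automatic for $d=1$. For independently noisy actuators, where $C_jv=\sigma_jv_jBe_j$ with $\sigma_j\ne0$ and $B$ injective, we have $\kappa(v)>0$ exactly when all $v_j\ne0$. For $d\ge2$ that model can satisfy (A3), but not (A4).

\begin{remark}
The system in \cite{SWXX} has $m=1$, $r=d$ and $\e=1$, and its coefficients may depend on time. Dividing $(X,Y,u)$ by $\e$ gives $V^\e(x)=\e^2V^1(x/\e)$, so our expansions also describe the problem with unit observation noise and a large initial state. The controls constructed below exist on every probability space carrying $(W,\widetilde W)$. Hence the results also hold in the strong formulation and in the formulation of \cite{SWXX}.
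\end{remark}

\section{Removing the circular dependence}\label{sec3}

The observation filtration $(\mathcal F^Y_t)$ depends on the control. Nevertheless, the conditional covariance of the state is a fixed functional of the control path. For deterministic $v\in L^2(0,T;\R^d)$, let $\Sigma[v]\ge0$ solve
\begin{equation}\label{ric}
\dot\Sigma=A\Sigma+\Sigma A^\top+\Gamma(v)-\e^{-2}\Sigma H^\top H\Sigma,\qquad\Sigma(0)=0.
\end{equation}
The next result is the conditionally Gaussian filter of \cite[Chapters 11--12]{LS}. Since our controls are only square integrable, we include a proof. It uses the pathwise form of the filter \cite{Cl}.

\begin{proposition}\label{prop:filter}
For every weak admissible control, the conditional law of $X(t)$ given $\mathcal F^Y_t$ is Gaussian. Its covariance is $\Sigma(t)=\Sigma[u](t)$, and its mean solves
\begin{equation}\label{mean}
d\hX=(A\hX+Bu)\,dt+\e^{-2}\Sigma H^\top(dY-H\hX\,dt),\qquad\hX(0)=x.
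\end{equation}
In particular, for a.e. $t$,
\begin{equation}\label{cond}
\E\big[|u-KX|_{\hR}^2\bigm|\mathcal F^Y_t\big]=|u-K\hX|_{\hR}^2+\tr(Q\Sigma).
\end{equation}
\end{proposition}

\begin{proof}
Replace $u$ by zero once $\int_0^t|u|^2ds$ reaches $j$. The old and new observations agree until that time, so the new control is admissible. The event $\{\int_0^t|u|^2ds<j\}$ belongs to both observation $\sigma$-fields at time $t$, and they have the same trace on it. We may therefore assume that $\int_0^T|u|^2dt$ is bounded.

Let
$$Z(t)=\exp\Big\{\e^{-2}\int_0^t\ip{HX}{dY}-\tfrac12\e^{-2}\int_0^t|HX|^2ds\Big\}.$$
Then $1/Z$ is an exponential local martingale driven by $\widetilde W$. Let $T_i$ be the minimum of $T$ and the first time at which $\int_0^t|HX|^2ds=i$. Under $\mathbb Q_i=Z(T_i)^{-1}\mathbb P$ the process $W$ is still a Brownian motion, so $\E^{\mathbb Q_i}\int_0^T|X|^2dt$ is bounded in $i$. Hence $\E Z(T)^{-1}\ge\mathbb Q_i(T_i=T)\to1$. Thus $\mathbb Q=Z(T)^{-1}\mathbb P$ is a probability measure, under which $W$ and $Y/\e$ are independent Brownian motions. For bounded $f$,
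$$\E[f(X(t))\mid\mathcal F_t^Y]=\frac{\E^{\mathbb Q}[f(X(t))Z(t)\mid\mathcal F_t^Y]}{\E^{\mathbb Q}[Z(t)\mid\mathcal F_t^Y]}.$$

Write $\int_0^t\ip{HX}{dY}=\ip{HX(t)}{Y(t)}-\int_0^t\ip{Y}{H\,dX}$. By independence, the ratio equals $F(\phi(\cdot,Y),Y)$, where $F(v,y)$ is the same ratio computed with a deterministic control $v$ and a deterministic path $y$. For fixed $v$ and almost every $y$, the Kalman--Bucy theorem \cite{KB} identifies $F(v,y)$ with the Gaussian expectation given by \eqref{ric} and \eqref{mean}. For continuous $f$ both expressions are continuous in $y$; in \eqref{mean} one integrates by parts, as $\Sigma[v]$ is absolutely continuous. They therefore agree for every continuous $y$ with $y(0)=0$, and we may substitute $v=\phi(\cdot,y)$.
\end{proof}

Our estimates of $\Sigma$ come from Kalman's duality between filtering and control.

\begin{lemma}\label{lem:dual}
Let $\Sigma=\Sigma[v]$, $0\le t'\le t\le T$ and $a\in\R^n$. Then
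\begin{equation}\label{dual}
\ip{\Sigma(t)a}{a}=\min_{g\in L^2}\Big\{\ip{\Sigma(t')p(t')}{p(t')}+\int_{t'}^t\big(\ip{\Gamma(v)p}{p}+\e^2|g|^2\big)ds\Big\},
\end{equation}
where $p(t)=a$ and
\begin{equation}\label{adj}
-\dot p=A^\top p+H^\top g.
\end{equation}
\end{lemma}

\begin{proof}
Integrate $\frac d{ds}\ip{\Sigma p}{p}=\ip{\Gamma(v)p}{p}+\e^2|g|^2-|\e g+\e^{-1}H\Sigma p|^2$.
\end{proof}

The same formula shows that the Riccati flow is monotone in its initial value. We next describe the controls to be used. Divide $[0,T]$ into finitely many intervals. On each, let $\chi$ be one of finitely many deterministic $\{0,1\}$-valued step functions, selected by a Borel function of $\hX$ at the left endpoint. Consider
\begin{equation}\label{fb}
u=\chi K\hX.
\end{equation}
For $\chi\equiv1$ this is the \emph{certainty equivalent control} $u^\e_{\rm ce}$.

\begin{lemma}\label{lem:fb}
The system \eqref{sys}, \eqref{ric}, \eqref{mean}, \eqref{fb} has a unique strong solution, and $u$ is admissible. With $c$ independent of $\e$ and $\chi$,
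\begin{equation}\label{mom}
\E\sup_t\big(|X|^4+|\hX|^4\big)\le c,\qquad
\E\sup_{t\le s\le t+h}|\hX(s)-X(t)|^2\le c\big(h+\E\tr\Sigma(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
On each interval the coefficients are locally Lipschitz, and $(\hX,\Sigma)$ solves an equation driven by $Y$ alone. Switch the control off when $|\hX|$ reaches $j$. The resulting control is bounded and admissible, so $\hX$ is the conditional mean and $\E|u(t)|^4\le c\,\E|X(t)|^4$. The Burkholder and Gronwall inequalities bound $\E\sup|X|^4$ independently of $j$. Doob's inequality and $|\hX(t)|\le\E[\sup|X|\mid\mathcal F_t^Y]$ do the same for $\hX$. This excludes explosion and proves the first estimate. For the second, apply Doob's inequality in the same way to $\hX(s)-\hX(t)=\E[X(s)-\hX(t)\mid\mathcal F_s^Y]$.
\end{proof}

\section{Asymptotic solution of Problem (SLQ)}\label{sec4}

\subsection{Certainty equivalence when $\nu=1$}

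If $\nu=1$, then $\cT=\cC$ and $M=\Pi_\cC H^\top H|_\cC$. Define on $\cC$
$$\mathsf S(v)=M^{-1/2}\big(M^{1/2}\Gamma(v)M^{1/2}\big)^{1/2}M^{-1/2}.$$

\begin{theorem}\label{thm:one}
Let (A1) hold and let $\nu=1$, that is, let $H$ be injective on $\cC$. Then both $V^\e$ and $J^\e(u^\e_{\rm ce})$ equal $V^0+\Lambda_1\e+o(\e)$, where
$$\Lambda_1=\E\int_0^T\tr\big(Q\,\mathsf S(u^*)\big)dt.$$
For $m=1$ the integrand is $|KC_1u^*|_{\hR}^2/|HC_1u^*|$, with $0/0=0$.
\end{theorem}

\begin{proof}
Let $F:\cC\to\R^r$ be a right inverse of $\Pi_\cC H^\top$. In \eqref{dual} take $t'=0$ and $g=-F\Pi_\cC(A^\top p+p/\e)$. Then $\Pi_\cC p(s)=e^{-(t-s)/\e}\Pi_\cC a$, and $|p|\le c|a|$ by Gronwall's inequality. Hence
\begin{equation}\label{apr}
\Sigma[v](t)\le c\e(1+\|v\|_\infty^2)\Pi_\cC+c\e^2\Id.
\end{equation}
By \eqref{square}, \eqref{cond} and \eqref{mom}, $J^\e(u^\e_{\rm ce})-V^0=\E\int_0^T\tr(Q\Sigma)dt=O(\e)$.

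Now let $u^\e$ be any family with $J^\e(u^\e)\to V^0$, and fix $L>0$. By \eqref{stab} and the mean-square continuity of $u^*$,
$$\int_0^L|u^\e(t-\e s)-u^*(t)|^2ds\to0\quad\text{in $dt\otimes d\mathbb P$-measure}.$$
The function $S(s)=\e^{-1}\Sigma(t-\e L+\e s)$ solves
$$S'=\e(AS+SA^\top)+\Gamma(u^\e)-SH^\top HS.$$
For initial values with range in $\cC$, the limit equation is $S'=\Gamma(v)-SMS$ on $\cC$, with $v=u^*(t)$. Put $\Xi=(M^{1/2}\Gamma(v)M^{1/2})^{1/2}$. By monotonicity, every nonnegative solution of the limit equation satisfies
$$\Xi\tanh(L\Xi)\le M^{1/2}S(L)M^{1/2}\le\Xi\coth(L\Xi).$$
Both bounds are within $1/L$ of $\Xi$.

Replacing the initial value by zero and using continuous dependence gives
$$\e^{-1}\tr(Q\Sigma)\ge\tr(Q\,\mathsf S(u^*))-c/L-o(1),$$
where $o(1)$ tends to zero in measure. Apply this to controls with $J^\e(u^\e)\le V^\e+\e^2$. Fatou's lemma and $L\to\infty$ give the lower bound.

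For $u^\e_{\rm ce}$, \eqref{apr} shows that on $\{\|u\|_\infty\le j\}$ the initial values $S(0)$ are bounded and their limit points have range in $\cC$. By \eqref{mom} these events have probability close to one, uniformly in $\e$. So the reverse inequality holds with $+c/L+o(1)$. Finally, $\e^{-1}\tr(Q\Sigma)$ is bounded in $L^2$ by \eqref{apr} and \eqref{mom}, which gives the upper bound. For $m=1$, the nonnegative solution of $SMS=\Gamma(v)$ is $\Gamma(v)/|HC_1v|$.
\end{proof}

\subsection{A scheduling problem}

For the rest of Section \ref{sec4} we assume $\nu\ge2$ and write
$$N=2\nu-1,\qquad\vartheta=\frac{2\nu-1}{4\nu-1},\qquad\tau=\e^{2/(4\nu-1)},\qquad\text{so that }\e^2=\tau^{2N+1}.$$
Once the other noise directions are known, the noise left in $\cT$ has covariance $\gamma(v)$, where
\begin{equation}\label{gamma}
\ip{\gamma(v)\pi}{\pi}=\min\{\ip{\Gamma(v)p}{p}:p\in\cC,\ \Pi_\cT p=\pi\},\qquad\pi\in\cT.
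\end{equation}
We have $0\le\gamma(v)\le\Gamma(v)$. At points where $\kappa>0$, $\gamma$ is continuous and positive definite on $\cT$. Under (A4) it is continuous everywhere.

In the limit problem, time and covariance are measured in units of $\tau$, and pauses in units of $\tau^2$. Fix $Q\ge0$, an operator $\gamma\ge0$ on $\cT$, and a price $\beta\ge0$. A \emph{schedule} on $[0,L]$ is a finite set of distinct times $s_i$ with pause lengths $\ell_i\ge0$. Starting from $S(0-)=S_0\ge0$ on $\cT$, let $S'=\gamma$ between pauses and
$$S(s_i)=\big(\Id+\ell_i^NS(s_i-)M\big)^{-1}S(s_i-).$$
Thus a pause adds $\ell_i^NM$ to $S^{-1}$, and $S(s_i)\le\ell_i^{-N}M^{-1}$. Define
$$\lambda_L(S_0)=\frac1L\inf\Big\{\int_0^L\tr(QS)\,ds+\beta\sum_i\ell_i\Big\},\qquad
\lambda=\lambda(Q,\gamma,\beta)=\sup_{L>0}\lambda_L(0),$$
where the infimum is over schedules. Completing the square at each pause gives
\begin{equation}\label{celldual}
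\ip{S(s)\pi}{\pi}=\min_\varpi\Big\{|\varpi(0-)|_{S_0}^2+\int_0^s|\varpi|_\gamma^2\,ds'+\sum_{s_i\le s}\ell_i^{-N}\big|M^{-1/2}\Delta\varpi(s_i)\big|^2\Big\}.
\end{equation}
Here $\varpi$ ranges over right-continuous step functions in $\cT$ with $\varpi(s)=\pi$ that jump only at pauses of positive length. In particular, $S$ increases with $S_0$ and decreases when pauses are added.

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item[(a)] $\lambda_L(S_0)\le\tr(Q(S_0+M^{-1}+\gamma))+\beta$, and $\lambda_L(0)\to\lambda$ as $L\to\infty$. If $\beta=0$, then $\lambda_L(S_0)=0$.
\item[(b)] $\lambda(Q,\gamma,\omega\beta)=\omega^\vartheta\lambda(Q,\gamma,\beta)$ for $\omega>0$.
\item[(c)] If $\gamma>0$ and $\beta>0$, then $\lambda_L(S_0)\to\lambda$ for every $S_0$. If also $Q\cT\ne\{0\}$, then $\lambda>0$.
\item[(d)] If $\dim\cT=1$ and $q=\tr(Q\Pi_\cT)$, then
\begin{equation}\label{explicit}
\lambda=\frac{4\nu-1}{2\nu}\;q^{1-\vartheta}\Big(\frac{2\nu\beta\gamma}{2\nu-1}\Big)^{\vartheta}\Big(\frac{\nu^\nu}{(4\nu-4)^{\nu-1}M}\Big)^{1/(4\nu-1)}.
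\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Pauses of length one at the positive integers give the bound. Resetting $S$ to zero lowers the cost, so $L\lambda_L(0)$ is superadditive and Fekete's lemma applies. If $\beta=0$, use frequent long pauses.

(b) The schedule $(\theta s_i,\theta^{-1/N}\ell_i)$ on $[0,\theta L]$ produces $\theta S(\cdot/\theta)$. At the price $\theta^{2+1/N}\beta$, its average cost is $\theta$ times the original one.

(c) Suppose that $h\le s$ and that the pauses in $(s-h,s]$ have total length at most $\ell$. Let $\mathcal E$ be the last sum in \eqref{celldual}. The Cauchy--Schwarz inequality gives $|\varpi-\pi|^2\le c\ell^N\mathcal E$ on $(s-h,s]$. So either $\mathcal E\ge c\ell^{-N}|\pi|^2$, or $|\varpi|\ge|\pi|/2$ on that interval. Hence
\begin{equation}\label{floor}
S(s)\ge c\min(h,\ell^{-N})\,\Id\quad\text{on }\cT.
\end{equation}
A schedule on $[0,1]$ therefore either pays at least $\beta$ for its pauses or has $S(s)\ge cs\Id$. This gives $\lambda\ge\lambda_1(0)>0$ when $Q\cT\ne\{0\}$.

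Next, take a schedule whose total cost from $S_0=0$ is at most $L\lambda_L(0)+1=O(L)$. For some integer $0\le j\le\sqrt L$, its pauses in $(j,j+1]$ have total length $O(\sqrt L)$. By \eqref{floor}, $S(j+1)\ge cL^{-N/2}\Id$. Replace the pauses in $[0,j+1]$ by unit pauses at $1,\dots,j$ and one pause of length $c'\sqrt L$ at $j+1$. For large $c'$, the new covariance is below the old one from time $j+1$ on, whatever $S_0$ is. The total cost rises by $O(\sqrt L)$. Thus $\lambda_L(0)\le\lambda_L(S_0)\le\lambda_L(0)+O(L^{-1/2})$.

(d) We may assume $q,\gamma,\beta>0$, since otherwise $\lambda=0$. Lowering $S$ from $b$ to $a$ takes a pause of length $\ell(a,b)=((a^{-1}-b^{-1})/M)^{1/N}$. Periodic schedules and (c) give
$$\lambda\le\bar\lambda:=\inf_{0<a<b}\Big\{\frac{q(a+b)}2+\frac{\beta\gamma\,\ell(a,b)}{b-a}\Big\}.$$
For the converse, let $f(S)=(\bar\lambda S-qS^2/2)/\gamma$. Between pauses $\frac d{ds}f(S)=\bar\lambda-qS$, and at a pause $f(b)-f(a)\le\beta\ell(a,b)$. Every schedule started from zero therefore costs at least $\bar\lambda L-\max f$. So $\lambda=\bar\lambda$.

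With $a=y(1-\theta)$ and $b=y(1+\theta)$, the expression in braces is
$$qy+\beta\gamma\,y^{-1-1/N}\big[M(2\theta)^{N-1}(1-\theta^2)\big]^{-1/N}.$$
It is smallest at $\theta^2=1-1/\nu$. Minimizing over $y$ gives \eqref{explicit}.
\end{proof}

Each $\lambda_L$ is an infimum of continuous functions of the data, so $\lambda$ is Borel. By \eqref{square}, pausing costs about $|u^*|_{\hR}^2$ per unit time. This leads to the constant
\begin{equation}\label{Lambda}
\Lambda=\E\int_0^T\lambda\big(Q(t),\gamma(u^*(t)),|u^*(t)|_{\hR(t)}^2\big)dt,
\end{equation}
which is finite by Lemma \ref{lem:cell}(a).

\subsection{The information gained in one pause}

For a solution $p$ of \eqref{adj}, put $\rho=\Pi_{\cK_{\nu-1}}p$ and $\pi=\Pi_\cT p=\Pi_\cT\rho$. By (A2) and the inclusion $\cK_{\nu-1}\subset\ker H$,
\begin{equation}\label{coer}
|p|\le c(|\Pi_\cC p|+|\rho|),\qquad|\dot\rho|\le c|p|.
\end{equation}
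The next lemma determines how much energy is needed to move $\pi$ in a short time.

\begin{lemma}\label{lem:one}
Let $h=t''-t'\in(0,1]$, and let $\|g\|$ be the norm in $L^2(t',t'')$. Every solution of \eqref{adj} satisfies
\begin{align}
|\rho(t')-\rho(t'')|&\le c\big(h|p(t'')|+h^{N/2}\|g\|\big),\label{crude}\\
\big|M^{-1/2}(\pi(t')-\pi(t''))\big|&\le(1+ch)h^{N/2}\|g\|+ch\big(|p(t')|+|p(t'')|\big).\label{sharp}
\end{align}
Conversely, there is a linear map $\Theta:\cC\to\R^n$, independent of $h$, with $\Pi_\cC\Theta=\Id$ and the following property. For every $w\in\cC$ there is $g$ such that
\begin{equation}\label{jump}
\begin{aligned}
|p(t')-p(t'')-\Theta w|&\le ch(|p(t'')|+|w|),\\
\|g\|^2&\le h^{-N}\big(|M^{-1/2}\Pi_\cT w|^2+ch|w|^2\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_0,\dots,\psi_{\nu-1}$ be the polynomials of degree less than $\nu$ with
$$\int_0^1\psi_i(s)\frac{s^j}{j!}\,ds=\delta_{ij},\qquad 0\le i,j<\nu.$$
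Then $\alpha_\nu\psi_{\nu-1}$ is the shifted Legendre polynomial with leading term $s^{\nu-1}/(\nu-1)!$, and its squared norm is $\alpha_\nu$.

If $\dot z=Az$, then
\begin{equation}\label{pair}
\ip{p(t')}{z(t')}-\ip{p(t'')}{z(t'')}=\int_{t'}^{t''}\ip{g}{Hz}\,ds.
\end{equation}
For $z(t')=\zeta\in\cK_{\nu-1}$ we have $|Hz|\le ch^{\nu-1}|\zeta|$ and $|z(t'')-\zeta|\le ch|\zeta|$. This proves \eqref{crude}.

Now let $\zeta\in\cT$. Write $\alpha_\nu\psi_{\nu-1}(s)=\sum_{i<\nu}l_is^{\nu-1-i}/(\nu-1-i)!$, where $l_0=1$, and take $z(t')=\sum_{i<\nu}l_ih^iA^i\zeta$. Since $HA^j\zeta=0$ for $j<\nu-1$, expanding the exponential gives
$$Hz(t'+hs)=h^{\nu-1}\alpha_\nu\psi_{\nu-1}(s)D\zeta+O(h^\nu|\zeta|),\qquad0\le s\le1.$$
Thus $\|Hz\|\le(1+ch)h^{N/2}|M^{1/2}\zeta|$, while $z=\zeta+O(h|\zeta|)$ at both endpoints. Taking the supremum over $|M^{1/2}\zeta|\le1$ in \eqref{pair} proves \eqref{sharp}.

For the converse, put $\xi_{\nu-1}=D(D^\top D)^{-1}\Pi_\cT w$. Then $w-\Pi_\cC(A^\top)^{\nu-1}H^\top\xi_{\nu-1}$ lies in $\cC\cap\cT^\perp=\Pi_\cC(\cK_{\nu-1}^\perp)$. So we can choose $\xi_0,\dots,\xi_{\nu-2}$, linearly in $w$, such that
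$$\Theta w:=\sum_{i<\nu}(A^\top)^iH^\top\xi_i\quad\text{satisfies}\quad\Pi_\cC\Theta w=w.$$
Take $g(t'+hs)=\sum_{i<\nu}h^{-i-1}\psi_i(s)\xi_i$. The moments $\int_0^hg(t'+s)s^j/j!\,ds$ equal $\xi_j$ for $j<\nu$ and are at most $ch|w|/j!$ in norm for $j\ge\nu$. Expanding
$$p(t')=e^{A^\top h}p(t'')+\int_0^he^{A^\top s}H^\top g(t'+s)\,ds$$
gives the first line of \eqref{jump}. The second follows from $|\xi_{\nu-1}|^2/\alpha_\nu=|M^{-1/2}\Pi_\cT w|^2$.
\end{proof}

\subsection{A lower bound for all admissible controls}

A general control may be small on an arbitrary measurable set, so it has no evident pauses. We apply Lemma \ref{lem:one} instead on the intervals where the dual variable is large.

\begin{lemma}\label{lem:block}
Fix $\bar t\in[0,T)$ and $L,\delta,\beta>0$, and let $\e\to0$ along a sequence. Let $v^\e\in L^2(0,T;\R^d)$ be deterministic, and put
$$I=[\bar t,\bar t+L\tau],\qquad E=\{t\in I:\kappa(v^\e(t))<\delta\}.$$
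Suppose that $|E|=O(\tau^2)$ and that $v^\e(\bar t+\tau\,\cdot)$ converges in $L^2(0,L)$ to a constant $v$ with $\kappa(v)>0$. Then
$$\liminf\frac1{L\tau^2}\Big\{\int_{I\setminus E}\tr(Q\Sigma[v^\e])\,dt+\beta|E|\Big\}\ge\lambda_L(0),$$
where $\lambda_L$ has the data $(Q(\bar t),\gamma(v),\beta)$.
\end{lemma}

\begin{proof}
{\em Step 1: the limiting schedule.} Pass to a subsequence realizing the lower limit. We may assume that the measures $\tau^{-1}1_E(\bar t+\tau s)\,ds$ converge weakly to a finite measure $\mu$ on $[0,L]$, and that $1_E(\bar t+\tau s)\to0$ for a.e. $s$. Choose $0=s_0<\dots<s_J=L$ with mesh at most $\eta$ and with no interior point an atom of $\mu$. Place a pause of length $\ell_j=\mu([s_{j-1},s_j])$ at $s_{j-1}$. Then $\sum\ell_j=\lim\tau^{-2}|E|$. Let $S$ be the covariance of this schedule for $\gamma=\gamma(v)$ and $S_0=0$.

Fix $s\in(s_{i-1},s_i)$, put $t=\bar t+\tau s$, and let $a^\e\to a$. We claim that
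\begin{equation}\label{claim}
\liminf\tau^{-1}\ip{\Sigma(t)a^\e}{a^\e}\ge\ip{S(s)a}{a}-c\eta,
\end{equation}
with $c$ independent of $s$ and $\eta$. The lemma follows by applying \eqref{claim} to the columns of $Q(t)^{1/2}$, using Fatou's lemma in $s$, and letting $\eta\to0$.

Pass to a subsequence realizing the lower limit in \eqref{claim}. Since $S\le L\gamma$, we may assume that the terms are at most $L\ip{\gamma a}{a}+1$. The minimizer in \eqref{dual}, with $t'=\bar t$, then satisfies
\begin{equation}\label{energy}
\int_{[\bar t,t]\setminus E}|\Pi_\cC p|^2\le c\tau,\qquad\int_{\bar t}^t|g|^2\le c\tau^{-2N}.
\end{equation}

{\em Step 2: the set where $p$ is large.} Let $[t_*,t]$ be the largest interval in $[\bar t,t]$ ending at $t$ on which $|\rho|\le\tau^{-1/2}$. Put
$$U=\{t'\in[t_*,t]:|p(t')|>\tau^{-1}\}.$$
For small $\tau$ we have $t\notin U$, and \eqref{coer} gives $|\Pi_\cC p|\ge c\tau^{-1}$ on $U$. By \eqref{energy},
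\begin{equation}\label{U}
|U\setminus E|\le c\tau^3,\qquad|U|\le c\tau^2.
\end{equation}
Outside $U$, \eqref{coer}, \eqref{energy} and the Cauchy--Schwarz inequality give
\begin{equation}\label{off}
\int_{[t_*,t]\setminus U}|\dot\rho|\le c\tau^{-1}|E|+c\int_{[t_*,t]\setminus E}\big(|\Pi_\cC p|+\tau^{-1/2}\big)\le c\tau^{1/2}.
\end{equation}

Let $t'\in[t_*,t]$. The open set $U\cap(t',t)$ is a countable union of intervals, of lengths $h_l$, and $|p|=\tau^{-1}$ at their right endpoints. If $\|g\|_l$ is the norm of $g$ on the $l$th interval, then
\begin{equation}\label{sum}
\sum_lh_l^{N/2}\|g\|_l\le\Big(\sum_lh_l\Big)^{N/2}\Big(\sum_l\|g\|_l^2\Big)^{1/2}.
\end{equation}
The right side is bounded, by \eqref{energy} and \eqref{U}. Since $\rho$ is absolutely continuous, we may sum \eqref{crude} over these intervals and add \eqref{off}. We obtain $|\rho(t')|\le c$. By continuity, $t_*=\bar t$ for small $\tau$.

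If $t'<t''$ both lie outside $U$, then $|p|=\tau^{-1}$ at both endpoints of every component of $U\cap(t',t'')$. Summing \eqref{sharp} in the same way gives, uniformly in such $t',t''$,
\begin{equation}\label{key}
\big|M^{-1/2}(\pi(t')-\pi(t''))\big|\le|U\cap[t',t'']|^{N/2}\,\|g\|_{L^2(t',t'')}+c\tau^{1/2}.
\end{equation}

{\em Step 3: passage to the limit.} By \eqref{U}, we can choose $t_0<\dots<t_{i-1}$ in $[\bar t,t]\setminus U$ with $(t_j-\bar t)/\tau\to s_j$. Put $t_i=t$. Along a subsequence,
$$\pi(t_j)\to\pi_j,\qquad\tau^{2N}\int_{t_{j-1}}^{t_j}|g|^2\to e_j,$$
and $\pi_i=\Pi_\cT a$. Weak convergence and \eqref{U} give $\limsup\tau^{-2}|U\cap[t_{j-1},t_j]|\le\ell_j$. So \eqref{key} yields
$$|M^{-1/2}(\pi_j-\pi_{j-1})|^2\le\ell_j^Ne_j,\qquad
\limsup\sup_{[t_{j-1},t_j]\setminus U}|\pi-\pi_j|\le c\,\ell_j^{N/2}e_j^{1/2}.$$
Define $\varpi(0-)=\pi_0$ and $\varpi=\pi_j$ on $[s_{j-1},s_j)\cap[0,s]$. The jump term of $\varpi$ in \eqref{celldual} is at most $\sum e_j$. As $\pi$ is bounded,
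$$\limsup\int_0^s|\pi(\bar t+\tau s')-\varpi(s')|\,ds'\le c\eta\sum_j\ell_j^{N/2}e_j^{1/2}\le c\eta.$$
Finally, $\ip{\Gamma(v^\e)p}{p}\ge\ip{\gamma(v^\e)\pi}{\pi}$, and $\gamma(v^\e(\bar t+\tau\,\cdot))\to\gamma$ in $L^1(0,L)$. By \eqref{dual},
$$\liminf\tau^{-1}\ip{\Sigma(t)a^\e}{a^\e}\ge\int_0^s|\varpi|_\gamma^2\,ds'+\sum_je_j-c\eta.$$
Together with \eqref{celldual}, this proves \eqref{claim}.
\end{proof}

For $\delta>0$, the loss incurred while the noise is nearly degenerate is
$$\mathcal P_\delta(u)=\E\int_0^T1_{\{\kappa(u)<\delta\}}|u-KX|_{\hR}^2\,dt.$$
Let $\beta_\delta(t,v)=\inf\{|w-v|_{\hR(t)}^2:\kappa(w)<\delta\}$, a continuous function. Define $\Lambda^\delta$ by \eqref{Lambda}, with the price $\beta_\delta(t,u^*(t))$.

\begin{proposition}\label{prop:lower}
Let $u^\e$ be weak admissible controls with $J^\e(u^\e)-V^0=O(\tau)$. For all $\delta,\omega>0$,
$$\liminf_{\e\to0}\tau^{-1}\big\{J^\e(u^\e)-V^0+(\omega-1)\mathcal P_\delta(u^\e)\big\}\ge\omega^\vartheta\Lambda^\delta.$$
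\end{proposition}

\begin{proof}
Work along any sequence $\e\to0$. For $\theta>0$, put
$$f^\e=\big(\theta+\omega1_{\{\kappa(u^\e)<\delta\}}\big)|u^\e-KX^\e|_{\hR}^2+1_{\{\kappa(u^\e)\ge\delta\}}\tr(Q\Sigma[u^\e]).$$
The indicators are $\mathcal F^Y_t$-measurable. By \eqref{square} and \eqref{cond}, the expression in braces is at least $\E\int_0^Tf^\e dt-c\theta\tau$. Also, for $L>0$,
\begin{equation}\label{avg}
\tau^{-1}\int_0^Tf^\e dt\ge\int_0^{T-L\tau}\Big(\frac1{L\tau^2}\int_{\bar t}^{\bar t+L\tau}f^\e dt\Big)d\bar t.
\end{equation}
By \eqref{stab} and Skorokhod's representation, we can realize the pairs $(X^\e,u^\e)$ on one space so that $X^\e\to X^*$ uniformly a.s. Here $u^\e$ is drawn from its conditional law given $X^\e$. This does not change the law of $\int f^\e dt$.

Fix an outcome and $\bar t<T$, and put $v=u^*(\bar t)$ and $\beta=\beta_\delta(\bar t,v)$. We claim that the lower limit of the inner average in \eqref{avg} is at least $\lambda_L(0)$ for the data $(Q(\bar t),\gamma(v),\omega\beta)$. This is trivial if $\beta=0$. If $\beta>0$, then $\kappa(v)\ge\delta$. Along a subsequence on which the average is bounded, the integral of $|u^\e-KX^\e|^2$ over $[\bar t,\bar t+L\tau]$ is $O(\tau^2)$. Hence $u^\e(\bar t+\tau\,\cdot)\to v$ in $L^2(0,L)$. On the set $E$ of Lemma \ref{lem:block} we have $|u^\e-KX^\e|_{\hR}^2\ge\beta-o(1)$, so $|E|=O(\tau^2)$. That lemma now proves the claim.

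Apply Fatou's lemma to \eqref{avg}, let $\theta\to0$ and $L\to\infty$, and use Lemma \ref{lem:cell}(a) and (b).
\end{proof}

\subsection{Construction of pausing controls}

Fix $L\ge1$ and divide $[0,T]$ into blocks starting at the times $t_b=bL\tau$, $b=0,1,\dots$. One pause per block keeps the whole covariance small, although $(A,H)$ need not be observable.

\begin{lemma}\label{lem:reset}
Let $v$ be bounded and vanish on every $[t_b,t_b+\tau^2]$, and put $\bar v=1+\|v\|_\infty^2$. Then
$$\Sigma[v](t_b+\tau^2)\le c_0\tau\Pi_\cC+c\tau^2\bar v\,\Id,\qquad\Sigma[v](t)\le c\tau\bar v\,\Id\quad(0\le t\le T).$$
The constants do not depend on $v$, and $c_0$ does not depend on $L$.
\end{lemma}

\begin{proof}
We build a test function for \eqref{dual}, moving backward from $a_0=a$ at time $t_b+\tau^2$ to time zero. Let $a_j$ be the value of $p$ at the right endpoint of the $j$th pause that we meet. In that pause use \eqref{jump} with $w=-\Pi_\cC a_j$, and between pauses take $g=0$. On the interval before this pause,
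$$p=a_j-\Theta\Pi_\cC a_j+O(\tau|a_j|),\qquad\text{so}\qquad|\Pi_\cC p|\le c\tau|a_j|.$$
Hence $|a_1|\le c|a|$, and $|a_{j+1}|\le(1+c\tau)|a_j|+c\tau|a_{j-1}|$ for $j\ge1$. There are $O(1/\tau)$ steps, so $|a_j|\le c|a|$ for all $j$.

The term containing $\Gamma$ in \eqref{dual} vanishes in the pauses and totals at most $c\tau^2\bar v|a|^2$. Since $\e^2\tau^{-2N}=\tau$, the first pause costs at most $c_0\tau|\Pi_\cC a|^2$ and each later one at most $c\tau^3|a|^2$. This proves the first bound. For the second, take $g=0$ back to the end of the last completed pause, or to time zero.
\end{proof}

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item[(a)] Let $u^\e_{\rm per}$ be the control \eqref{fb} with $\chi=0$ on the intervals $[b\tau,b\tau+\tau^2]$ and $\chi=1$ elsewhere. Then $J^\e(u^\e_{\rm per})\le V^0+c\tau$.
\item[(b)] Under (A4), there are controls of the form \eqref{fb} with $J^\e(u^\e)\le V^0+\Lambda\tau+o(\tau)$.
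\end{enumerate}
\end{proposition}

\begin{proof}
For controls of the form \eqref{fb},
\begin{equation}\label{loss}
J^\e(u)-V^0=\E\int_0^T\big[(1-\chi)|K\hX|_{\hR}^2+\tr(Q\Sigma)\big]dt.
\end{equation}
Part (a) follows from Lemma \ref{lem:reset} with $L=1$ and from \eqref{mom}. We prove (b) in three steps.

{\em Step 1: the control.} Let $\mathsf p_v(\pi)$ be the minimizer in \eqref{gamma}, with $\mathsf p_0(\pi)=\pi$. By (A4) and homogeneity, $\kappa(v)\ge c|v|^2$. So there is $c_1$ with $c_0|\mathsf p_v(\pi)|^2\le c_1|\pi|^2$ for all $v$ and $\pi$. Put $S_0=c_1\Id$.

Consider schedules $\sigma$ with rational times $0<s_1<\dots<s_J<L$ and rational lengths $\ell_i>0$. Let $|\sigma|$ be the largest gap between consecutive points of $0,s_1,\dots,s_J,L$. Define
$$\Phi_\sigma(t,v)=\frac1L\Big\{\int_0^L\tr(Q(t)S)\,ds+|v|_{\hR(t)}^2\Big(1+\sum_i\ell_i\Big)\Big\}+c_2(1+|v|^2)|\sigma|,$$
where $S$ corresponds to $\sigma$, $\gamma(v)$ and $S_0$, and $c_2$ is fixed in Step 2. This function is continuous and has quadratic growth in $v$. Adding very short pauses makes $|\sigma|$ small and can only decrease $S$. Therefore
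\begin{equation}\label{inf}
\inf_\sigma\Phi_\sigma(t,v)=\lambda_L(S_0)+|v|_{\hR(t)}^2/L,
\end{equation}
with the data $(Q(t),\gamma(v),|v|_{\hR(t)}^2)$.

Fix a finite nonempty family $\mathcal A$ of these schedules. At time $t_b$, select the first $\sigma\in\mathcal A$ that minimizes $\Phi_\sigma(t_b,K(t_b)\hX(t_b))$. In this block let $\chi$ vanish exactly on $[t_b,t_b+\tau^2]$ and on the intervals $[t_b+\tau s_i,\,t_b+\tau s_i+\ell_i\tau^2]$. As in (a), the loss is $O(\tau)$.

{\em Step 2: one block.} Fix $t<T$. Let $\Psi^\e(t)$ be $(L\tau^2)^{-1}$ times the integral of the bracket in \eqref{loss} over the block containing $t$. By \eqref{stab}, \eqref{mom} and Lemma \ref{lem:reset}, $K\hX$ tends to $v=u^*(t)$ uniformly on that block, in probability. Also $\tau\|u\|_\infty^2\to0$ in probability. Take a subsequence along which both hold a.s., fix an outcome, and take a further subsequence along which the selected $\sigma$ is constant. By continuity, $\sigma$ minimizes $\Phi_\sigma(t,v)$ over $\mathcal A$.

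Let $t_b+\tau s$ lie outside the pauses, and let $|a|\le1$. Let $i$ be the number of times $s_j\le s$, and let $\varpi$ minimize \eqref{celldual} for $\pi=\Pi_\cT a$. Put
$$q_i=\Pi_\cC a,\qquad q_j=\mathsf p_v(\varpi(s_{j+1}-))\quad(0\le j<i).$$
Start from $p(t_b+\tau s)=a$ and move backward to $t_b+\tau^2$. In the pause at $s_j$ use \eqref{jump} with $w=q_{j-1}-q_j$, and elsewhere take $g=0$. Outside the pauses $p$ is bounded, and $\Pi_\cC p$ successively equals $q_i,\dots,q_0$ up to $O(\tau)$. After division by $\tau$, the terms in \eqref{dual} are bounded as follows, up to $o(1)$.
\begin{itemize}
\item The integral of $\ip{\Gamma(u)p}{p}$ is at most $\int_0^s|\varpi|_{\gamma(v)}^2ds'+c|v|^2|\sigma|$. The last term covers the interval on which $\Pi_\cC p$ is close to $q_i$.
\item The integral of $\e^2|g|^2$ is at most the jump term in \eqref{celldual}, because $\Pi_\cT w=-\Delta\varpi(s_j)$.
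\item The term at $t_b+\tau^2$ is at most $c_0|q_0|^2$, by Lemma \ref{lem:reset}. This is at most $|\varpi(0-)|_{S_0}^2$ if $i\ge1$, and at most $c_0$ if $i=0$.
\end{itemize}
For fixed $\sigma$ and $v$, the minimizers $\varpi$ are bounded uniformly in $s$ and $a$, so the errors are uniform. Thus
$$\tau^{-1}\Sigma(t_b+\tau s)\le S(s)+\big(c|v|^2|\sigma|+c_01_{\{s<s_1\}}+o(1)\big)\Id,$$
with $c$ independent of $\sigma$ and $L$. The covariance inside the pauses contributes $o(1)$ to $\Psi^\e(t)$, by Lemma \ref{lem:reset}. For a suitable $c_2$ depending only on the coefficients, we get $\limsup\Psi^\e(t)\le\Phi_\sigma(t,v)$. Consequently,
$$\Big(\Psi^\e(t)-\min_{\sigma\in\mathcal A}\Phi_\sigma(t,u^*(t))\Big)^+\to0\quad\text{in probability}.$$

{\em Step 3: summing the blocks.} We have $\Psi^\e(t)\le c(1+\sup|\hX|^2)$, which is bounded in $L^2$. The last, incomplete block contributes $O(\tau^2)$ to \eqref{loss}. Hence
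$$\limsup\frac{J^\e(u)-V^0}\tau=\limsup\E\int_0^T\Psi^\e dt\le\E\int_0^T\min_{\sigma\in\mathcal A}\Phi_\sigma(t,u^*(t))\,dt.$$
Let $\mathcal A$ increase to the family of all rational schedules, and then let $L\to\infty$. By \eqref{inf}, Lemma \ref{lem:cell}(a) and (c), and dominated convergence, the right side tends to $\Lambda$. A diagonal choice of $L$ and $\mathcal A$ finishes the proof.
\end{proof}

\subsection{Near optimal controls when $\nu\ge2$}

The two bounds combine to give the main result.

\begin{theorem}\label{thm:main}
Let (A1) and (A2) hold with $\nu\ge2$.
\begin{enumerate}
\item[(a)] Under (A3), there are $c,c'>0$ such that, for all small $\e$,
$$c\,\e^{2/(4\nu-1)}\le V^\e-V^0\le J^\e(u^\e_{\rm per})-V^0\le c'\e^{2/(4\nu-1)}.$$
\item[(b)] Under (A4),
$$V^\e=V^0+\Lambda\,\e^{2/(4\nu-1)}+o\big(\e^{2/(4\nu-1)}\big),$$
with $\Lambda$ given by \eqref{Lambda}, and the controls of Proposition \ref{prop:upper}(b) have the same expansion. If (A3) also holds, then $\Lambda>0$. If $\dim\cT=1$, in particular if $r=1$, the integrand of $\Lambda$ is given by \eqref{explicit}.
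\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. Choose $u^\e$ with $J^\e(u^\e)\le V^\e+\tau^2$. Proposition \ref{prop:lower} with $\omega=1$ gives $\liminf(V^\e-V^0)/\tau\ge\Lambda^\delta$ for every $\delta>0$.

Under (A3), take $\delta<\kappa(K(0)x)$. Along almost every path, for small $t$, we have $\kappa(u^*(t))>\delta$ and $Q(t)\cT\ne\{0\}$. Lemma \ref{lem:cell}(c) then gives $\Lambda^\delta>0$. Under (A4), $\beta_\delta(t,v)$ increases to $|v|_{\hR(t)}^2$ as $\delta\downarrow0$, so $\Lambda^\delta\uparrow\Lambda$ by Lemma \ref{lem:cell}(b). Finally, $\dim\cT\le r$ because $D$ is injective.
\end{proof}

By \eqref{stab}, good controls are close to $u^*$ in mean square. The last theorem shows that they must nevertheless interrupt themselves.

\begin{theorem}\label{thm:pause}
Let (A1) and (A2) hold with $\nu\ge2$.
\begin{enumerate}
\item[(a)] Let $u^\e$ be weak admissible controls with $J^\e(u^\e)\to V^0$. Let $I\subset[0,T]$ be an open interval containing a point $t_1$ with $K(t_1)\cT\ne\{0\}$. Then $\operatorname{ess\,inf}_I\kappa(u^\e)\to0$ in probability. Under (A4), this means that $\operatorname{ess\,inf}_I|u^\e|\to0$ in probability.
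\item[(b)] Under (A3), $\liminf_{\e\to0}J^\e(u^\e_{\rm ce})>V^0$.
\item[(c)] Under (A4), every weak admissible family with $J^\e(u^\e)-V^\e=o(\tau)$ satisfies
$$\lim_{\delta\to0}\limsup_{\e\to0}\Big|\frac{\mathcal P_\delta(u^\e)}\tau-\frac{2\nu-1}{4\nu-1}\Lambda\Big|=0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ solve \eqref{adj} with $p(t)=a$, and put $y=\|\Pi_\cC p\|_{L^2(t-h,t)}$ with $h\le1$. By \eqref{coer} and Gronwall's inequality, $|\rho(s)-\rho(t)|\le c(h|a|+\sqrt h\,y)$ on $[t-h,t]$. Since $|\Pi_\cC p|\ge|\Pi_\cT\rho|$, it follows that
$$(1+ch)\,y\ge\sqrt h\,\big(|\Pi_\cT a|-ch|a|\big).$$
Take for $a=a(t)$ a fixed column of $K(t)^\top\hR(t)^{1/2}$ with $\Pi_\cT a(t_1)\ne0$, and let $h$ be small. If $\kappa(u)\ge\delta$ a.e. on $[t_1,t_1+2h]$, then \eqref{dual} gives $\tr(Q\Sigma)\ge c\delta h$ on $[t_1+h,t_1+2h]$, for every $\e$. Hence every admissible control satisfies
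\begin{equation}\label{nopause}
J^\e(u)-V^0\ge c\delta h^2\,\mathbb P\big(\kappa(u)\ge\delta\text{ a.e. on }[t_1,t_1+2h]\big).
\end{equation}
This proves (a).

For (b), take $t_1=0$ and $\delta=\kappa(K(0)x)/2$. By \eqref{mom}, $\E\sup_{s\le2h}|\hX(s)-x|^2\le ch$. For $u^\e_{\rm ce}$ and a small $h$ independent of $\e$, the probability in \eqref{nopause} is therefore at least $1/2$.

For (c), Theorem \ref{thm:main}(b) and Proposition \ref{prop:lower} give
$$\liminf_{\e\to0}\,(\omega-1)\mathcal P_\delta(u^\e)/\tau\ge\omega^\vartheta\Lambda^\delta-\Lambda.$$
Divide by $\omega-1$, let $\delta\to0$, and then let $\omega\to1$ from each side.
\end{proof}

\begin{example}
Consider a double integrator whose position is observed:
$$dX_1=X_2\,dt+\sigma_1u\,dW_1,\qquad dX_2=u\,dt+\sigma_2u\,dW_2,\qquad dY=X_1\,dt+\e\,d\widetilde W,$$
with $\sigma_1,\sigma_2>0$. Here (A2) and (A4) hold, $\nu=2$, $\cT$ is the velocity axis, $M=1/12$ and $\gamma(v)=\sigma_2^2v^2$. Writing $K=(K_1,K_2)$, we obtain
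$$\lim_{\e\to0}\frac{V^\e-V^0}{\e^{2/7}}=\frac74\Big(\frac{256}9\Big)^{1/7}\sigma_2^{6/7}\,\E\int_0^T\hR\,|K_2|^{8/7}|u^*|^{12/7}dt.$$
\end{example}

\section{Conclusion}\label{sec5}

For generic constant coefficients and accurate sensors, the partially observed SLQ problem with control-dependent noise has two regimes. With at least as many sensors as noise directions, certainty equivalence is correct to first order. With fewer sensors, and under (A3), it has a loss of order one, while short pauses recover the full-information cost at the optimal rate $\e^{2/(4\nu-1)}$. Under (A4), a deterministic scheduling problem gives the coefficient.

Several questions are not settled here. Without (A4) it may be cheaper to silence only some of the actuators, and we obtain the exponent but not the coefficient. The proof of Proposition \ref{prop:upper}(a) uses only $\nu<\infty$, but the lower bound needs all of (A2), and other exponents may occur without it. Finally, additive or state-dependent noise cannot be switched off, so it requires a different method.

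\begin{thebibliography}{99}

\bibitem{BT} Bar-Shalom, Y., \& Tse, E. 1974. Dual effect, certainty equivalence, and separation in stochastic control. {\em IEEE Trans. Automat. Control, 19}, 494--500.

\bibitem{BJ} Berret, B., \& Jean, F. 2026. Stochastic optimal feedforward-feedback control for partially observable sensorimotor systems. {\em arXiv:2603.04994}.

\bibitem{BMF} Braslavsky, J. H., Middleton, R. H., \& Freudenberg, J. S. 2007. Feedback stabilization over signal-to-noise ratio constrained channels. {\em IEEE Trans. Automat. Control, 52}, 1391--1403.

\bibitem{CRT} Cai, J., Rosenbaum, M., \& Tankov, P. 2017. Asymptotic lower bounds for optimal tracking: a linear programming approach. {\em Ann. Appl. Probab., 27}, 2455--2514.

\bibitem{Cl} Clark, J. M. C. 1978. The design of robust approximations to the stochastic differential equations of nonlinear filtering. In {\em Communication Systems and Random Process Theory}, Sijthoff and Noordhoff, 721--734.

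\bibitem{DS} Dance, C. R., \& Silander, T. 2017. Optimal policies for observing time series and related restless bandit problems. {\em arXiv:1703.10010}.

\bibitem{GL} Gawthrop, P., Loram, I., Lakie, M., \& Gollee, H. 2011. Intermittent control: a computational theory of human control. {\em Biol. Cybern., 104}, 31--51.

\bibitem{HW} Harris, C. M., \& Wolpert, D. M. 1998. Signal-dependent noise determines motor planning. {\em Nature, 394}, 780--784.

\bibitem{In} Insperger, T. 2006. Act-and-wait concept for continuous-time control systems with feedback delay. {\em IEEE Trans. Control Syst. Technol., 14}, 974--977.

\bibitem{KB} Kalman, R. E., \& Bucy, R. S. 1961. New results in linear filtering and prediction theory. {\em J. Basic Eng., 83}, 95--108.

\bibitem{KS} Kwakernaak, H., \& Sivan, R. 1972. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. {\em IEEE Trans. Automat. Control, 17}, 79--86.

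\bibitem{LS} Liptser, R. S., \& Shiryaev, A. N. 2001. {\em Statistics of Random Processes II: Applications}, 2nd ed. Springer, Berlin.

\bibitem{MZ} Maynard-Zhang, L., Choi, S., Sattar, Y., Jedra, Y., Dean, S., \& Fazel, M. 2026. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. {\em arXiv:2610.33412}.

\bibitem{MPD} Meier, L., Peschon, J., \& Dressler, R. M. 1967. Optimal control of measurement subsystems. {\em IEEE Trans. Automat. Control, 12}, 528--536.

\bibitem{MZL} Moore, J. B., Zhou, X. Y., \& Lim, A. E. B. 1999. Discrete time LQG controls with control dependent noise. {\em Systems Control Lett., 36}, 199--206.

\bibitem{Pi} Picard, J. 1986. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. {\em SIAM J. Appl. Math., 46}, 1098--1125.

\bibitem{Sa} Sattar, Y., Choi, S., Jedra, Y., Fazel, M., \& Dean, S. 2025. Sub-optimality of the separation principle for quadratic control from bilinear observations. {\em arXiv:2504.11555}.

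\bibitem{SWXX} Sun, J., Wen, J., Xiong, J., \& Xu, W. 2025. Near optimal controls for partially observed stochastic linear quadratic problems. {\em arXiv:2506.11778}.

\bibitem{SX} Sun, J., \& Xiong, J. 2023. Stochastic linear-quadratic optimal control with partial observation. {\em SIAM J. Control Optim., 61}, 1231--1247.

\bibitem{To} Todorov, E. 2005. Stochastic optimal control and estimation methods adapted to the noise characteristics of the sensorimotor system. {\em Neural Comput., 17}, 1084--1108.

\bibitem{Wo} Wonham, W. M. 1968. On the separation theorem of stochastic control. {\em SIAM J. Control, 6}, 312--326.

\bibitem{YZ} Yong, J., \& Zhou, X. Y. 1999. {\em Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, New York.

\end{thebibliography}
\end{document}
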